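# Projection Preserves the Acceleration of a Well-Tuned Remote Gradient Method on Smooth Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The remote stochastic gradient (RSG) method and its adaptive version ARSG handle constraints by projecting each update, while the momentum keeps averaging the raw gradients. We ask whether acceleration survives this projection. We consider smooth convex losses on $\mathbb R^d$ with an arbitrary closed convex constraint or regularizer. For strongly convex losses and exact gradients, we give an explicit region of constant hyper-parameters in which the worst-case convergence factor of projected RSG equals its gain factor on unconstrained quadratics. The region contains a tuning with the optimal factor $1-1/\sqrt\kappa$, and the bound extends to independent additive noise. For convex losses and exact gradients, an explicit schedule has last-iterate error at most $L\|x_0-x^*\|^2/T^2$, within one iteration of the exact minimax bound for unconstrained problems. Only its last step depends on $T$, and every gradient after the first is evaluated at an output of the projection. On compact feasible sets with exact gradients, the linear rate also holds asymptotically for ARSG, if it is tuned for the preconditioned curvatures.

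## 1. Introduction and related work

Momentum methods are usually designed without constraints and adapted to them afterwards. The adaptations fall into two categories.

The first category projects the update and leaves the momentum untouched. It includes AMSGRAD [2] and the ARSG method of Chen et al. [1], whose non-adaptive core RSG coincides with quasi-hyperbolic momentum [3]. The guarantees for such projected methods are not accelerated, e.g. [1, 2, 4]. Chen et al. obtain the factor $1-\Theta(1/\sqrt\kappa)$ for RSG on unconstrained quadratics. Pasechnyuk-Vilensky and Takáč [5] determine its leading constant on smooth strongly convex functions, again without constraints.

The second category redesigns the iteration, as FISTA [6] does, so that the momentum takes the projection into account. Without constraints, the optimized gradient method (OGM) [7] and the triple momentum method (TMM) [8] attain the best possible bound and the best possible factor, respectively [9, 10]. Extending them has required new algorithms. POGM [11] evaluates gradients at projected points, but its proved bound [12] is about $1.3$ times the optimal one. OptISTA [13] is exactly optimal, but all of its proximal step sizes depend on the iteration budget. Prox-ITEM and Prox-TMM [14] attain the factor $1-1/\sqrt\kappa$. The last three methods evaluate gradients at auxiliary points, which need not share the sparsity or low rank of the projected points.

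In this paper we ask whether a redesign is needed at all: **does the projection in Algorithm 1 of [1] preserve acceleration?** There is reason for doubt. The step size is of order $\sqrt\kappa/L$, and the momentum keeps accumulating directions that the constraint has blocked. Our contributions are as follows.

- For strongly convex losses, we give explicit conditions under which the gain factor of [1] is the exact worst-case factor of noiseless projected RSG. They include a tuning with factor $1-1/\sqrt\kappa$. The same theorem extends the upper bound of [5] to all convex constraints and allows independent additive noise.
- For convex losses and exact gradients, projected RSG matches the bound of OGM with one extra iteration. This removes the constant-factor loss in the bound for POGM, and needs the budget only in the last step. We know of no earlier method that attains either optimal rate while evaluating gradients only at projected points.
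- On compact sets with exact gradients, the linear rate carries over asymptotically to ARSG with its changing preconditioner.

The proofs use the sign conditions of Willems and Brockett [15], which underlie the Zames–Falb multipliers used in optimization [16, 17]. Transferring an unconstrained proof to the composite setting is also the approach of [12]. The new ingredient is that, for RSG, the error caused by the projection splits into a nonnegative quadratic form and a bilinear form that satisfies these sign conditions.

## 2. Method

In this section, we state the projected method and show that projection is not harmless in general.

**Notation.** We minimize $\Phi=f+\psi$ over $\mathbb R^d$, and write
$$\operatorname{prox}_{\alpha\psi}(y)=\arg\min_x\ \alpha\psi(x)+\tfrac12\|x-y\|^2 .$$
If $\psi$ is the indicator of a feasible set $\mathcal F$, this is the projection onto $\mathcal F$. We call it a projection in general. The gradient noise is $\zeta_t$, and $\psi^*$ is the convex conjugate of $\psi$.

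> **Algorithm 1** (projected RSG)
>
> **Input:** $x_0$, $m_{-1}$, and coefficients $\alpha_t,\beta_t,\mu_t$. For $t=0,\dots,T-1$:
>
> 1. $\hat g_t=\nabla f(x_t)+\zeta_t$.
> 2. $m_t=\beta_t m_{t-1}+(1-\beta_t)\hat g_t$.
> 3. $x_{t+1}=\operatorname{prox}_{\alpha_t\psi}\big(x_t-\alpha_t((1-\mu_t)m_t+\mu_t\hat g_t)\big)$.

For an indicator $\psi$ and $m_{-1}=0$, this is Algorithm 1 of [1] with the identity as preconditioner. The observation factor $\mu$ corresponds to the observation distance $\mu\beta/(1-\beta)$.

ARSG additionally computes, elementwise,
$$v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),$$
from $v_{-1}=0$ and $\hat v_{-1}=\epsilon>0$. With $D_t=\operatorname{diag}(\sqrt{\hat v_t})$, it multiplies the direction in line 3 by $D_t^{-1}$ and projects in the norm $\|D_t^{1/2}\cdot\|$.

**Example.** Identify $\mathbb R^2$ with $\mathbb C$. Let $f(x)=|x|^2/2$ and $\omega=e^{2\pi i/3}$, and let $\mathcal F$ be the triangle with vertices $1,\omega,\omega^2$. Take exact gradients and
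$$\mu=0,\qquad \tfrac{\sqrt5-1}{2}<\beta<1,\qquad \alpha(1-\beta)=(1+\beta+\beta^2)/\beta .$$
Without the projection the method converges, because $\alpha(1-\beta)<2(1+\beta)$. With the projection, $x_t=\omega^t$ and $\alpha m_t=\omega^t/\beta-\omega^{t+1}$ form a cycle. Indeed, line 2 holds, and
$$x_t-\alpha m_t=\omega^{t+1}-(1/\beta-1)\omega^t,$$
where $-\omega^t$ is an outer normal to $\mathcal F$ at $\omega^{t+1}$.

## 3. Hyper-parameter selection guided by the gain matrix

In this section, the hyper-parameters $\alpha>0$ and $\beta,\mu\in(0,1)$ are constant. The curvatures lie in $[\ell,L]$, and $\kappa=L/\ell>1$.

At curvature $\lambda$, the gain matrix of [1] has the characteristic polynomial
$$\chi_\lambda(z)=(z-1)(z-\beta)+\alpha\lambda(cz-\beta\mu),\qquad c=1-\beta+\beta\mu. \tag{1}$$
The gain factor is the largest modulus of a root. Its maximum over $[\ell,L]$ is the convergence factor $r_c$ on unconstrained quadratics.

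**Definition.** Let $0<\rho<1$. A tuning is *$\rho$-admissible* for $[\ell,L]$ if the following hold.

- **(C1)** For some $\ell'\in(0,\ell]$, we have $\chi_{\ell'}(z)=(z-\rho)(z-h)$ with $\beta\le h\le\rho^2$.
- **(C2)** For $L'=\max\{L,1/(\alpha\mu)\}$, we have $\chi_{L'}(-\rho)\ge0$.

It is *tight* if (C1) holds with $\ell'=\ell$.

Condition (C1) asks the second mode at $\ell'$ to decay at least twice as fast as the first. Condition (C2) holds whenever the gain factor at $L'$ is at most $\rho$. Testing the curvature $1/(\alpha\mu)$ forces the observation point to be sufficiently remote.

**Proposition 1.**

(a) The following tuning is $\rho$-admissible and tight:
$$\rho=1-\frac1{\sqrt\kappa},\qquad \beta=\frac{\rho^2}{2-\rho},\qquad \mu=\frac{1-\beta}{1+\rho},\qquad \alpha=\frac1{\mu L}.$$

(b) Consider the scaling of [1, Theorem 1],
$$\alpha=c_\alpha\sqrt\kappa/L,\qquad \beta=1-c_\beta/\sqrt\kappa,\qquad \mu=c_\mu/\sqrt\kappa,$$
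with fixed positive constants satisfying $c_\mu>c_\beta/2$ and $c_\alpha(c_\beta+2c_\mu)<4$. Put
$$c_Q=\tfrac12\Big(c_\beta-\sqrt{c_\beta\max\{c_\beta-4c_\alpha,0\}}\Big),\qquad c_*=\min\{c_Q,c_\beta/3\}.$$
For each $s\in(0,c_*)$, the tuning is $(1-s/\sqrt\kappa)$-admissible for all large $\kappa$.

(c) The defaults $\beta=0.999$, $\mu=0.1$ of [1] are $\rho$-admissible for some $\rho$ whenever $\alpha L\le19.8$. They are tight if also $\alpha\ell\le2.2\times10^{-4}$.

Without projection, tuning (a) is TMM. The step-size condition in (b) is weaker than the condition $c_\alpha\le2/(c_\beta+c_\mu)$ of [1]. Part (c) covers almost the whole stable range on quadratics, which ends at $\alpha L\approx19.91$.

## 4. Convergence Analysis

In this section, we give bounds for strongly convex and for convex problems, and then treat the adaptive preconditioner. The assumptions are the following.

**A1:** $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

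**A2:** $\psi$ is proper, closed and convex, and $\Phi$ has a minimizer $x^*$.

**A3:** The $\zeta_t$ are independent, with $\mathbb E\zeta_t=0$ and $\mathbb E\|\zeta_t\|^2\le\sigma^2$. The initial values are deterministic.

**Theorem 1.** Assume A1–A3, and let $f$ be $\ell$-strongly convex. Run Algorithm 1 with a tuning that is $\rho$-admissible for $[\ell,L]$. Put $\Delta=\|x_0-x^*\|+\alpha\|m_{-1}-\nabla f(x^*)\|$. Then, for all $T\ge1$,
$$\big(\mathbb E\|x_T-x^*\|^2\big)^{1/2}\le\frac{18\,\rho^{T-1}\Delta}{1-\rho}+\frac{12\,\alpha c\,\sigma}{(1-\rho)^{3/2}}. \tag{2}$$
If the tuning is tight and $\sigma=0$, the factor $\rho$ is attained by $f(x)=\ell\|x\|^2/2$, $\psi=0$ and $m_{-1}=0$.

For tight tunings, the worst-case factor over all losses and all constraints therefore equals $r_c$. With tuning (a) it is $1-1/\sqrt\kappa$. No deterministic first-order method has a smaller dimension-free factor, even without constraints [10]. The noiseless case $\psi=0$, $h=\rho^2$, $\alpha\mu L=1$ corresponds to the robust momentum method [18].

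With the tunings in (b), the factor is at most $1-c_*/\sqrt\kappa+o(\kappa^{-1/2})$. If $c_\alpha\le2c_\beta/9$, then $c_*=c_Q$, which is the constant for quadratics in [1].

For the other tunings in (b), sharpness follows from [5]. That paper considers momentum $1-\theta/\sqrt\kappa$, step size $y/L$ and limiting observation distance $\tau$. For $\tau>1/2$ and $y(1+2\tau)<4$, it shows that the exact unconstrained factor is $1-\min\{\theta/3,c_Q\}/\sqrt\kappa+o(\kappa^{-1/2})$. Here $(\theta,y,\tau)=(c_\beta,c_\alpha c_\beta,c_\mu/c_\beta)$. It also finds divergent trajectories for $\tau<1/2$, so the threshold $c_\mu=c_\beta/2$ cannot be lowered.

In the scaling (b), the squared noise term in (2) is $O(\sigma^2\kappa^{3/2}/L^2)=O(\alpha\sigma^2/\ell)$. This is the order of the stationary variance on the unconstrained quadratic of curvature $\ell$.

Next, we drop strong convexity. For a budget $T\ge2$, set $\theta_0=K_0=\beta_0=0$. For $1\le t<T$, define
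$$\theta_t=\frac{1+\sqrt{1+4\theta_{t-1}^2}}2,\qquad K_t=\Big(1-\frac1{\theta_t}\Big)K_{t-1}+2\theta_t-1,\qquad \beta_t=1-\frac{2\theta_t-1}{K_t}. \tag{3}$$
Complete the schedule by
$$\theta_T=\frac{1+\sqrt{1+8\theta_{T-1}^2}}2,\qquad \alpha_t=\frac1L\Big(1+\frac{K_t}{\theta_{t+1}}\Big),\qquad \mu_t=\frac1{L\alpha_t}\qquad(0\le t<T). \tag{4}$$

**Theorem 2.** Assume A1, A2 and exact gradients. Algorithm 1 with the schedule (3)–(4) satisfies
$$\Phi(x_T)-\Phi(x^*)\le\frac{L\|x_0-x^*\|^2}{2\theta_T^2}\le\frac{L\|x_0-x^*\|^2}{T^2}. \tag{5}$$

For $\psi=0$, the schedule is one gradient step followed by OGM. The middle expression in (5) is the exact minimax error of deterministic methods that use $T-1$ gradients on unconstrained problems of large dimension [9]. Hence an arbitrary constraint or regularizer costs projected RSG at most one iteration.

The budget enters only through $\alpha_{T-1}$ and $\mu_{T-1}$. A single run can thus output a point satisfying (5) at any time, using one additional projection. The table compares the proved bounds, written as $(C+o(1))L\|x_0-x^*\|^2/T^2$.

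| Method | $C$ | Steps that depend on $T$ | Gradients at projected points |
|---|---|---|---|
| FISTA [6] | $2$ | none | no |
| POGM [11, 12] | about $1.3$ | the last | yes |
| OptISTA [13] | $1$ | all | no |
| Projected RSG | $1$ | the last | yes |

Finally, we restore the preconditioner.

**Theorem 3.** Assume A1, and let $f$ be $\ell$-strongly convex. Let $\mathcal F$ be compact and convex, with $x_0\in\mathcal F$, and let $x^*$ minimize $f$ on $\mathcal F$. Put $G=\max\{\sqrt\epsilon,\ \max_{\mathcal F}\|\nabla f\|_\infty\}$. Run ARSG with exact gradients, any $\beta_2\in[0,1)$, and a constant tuning that is $\rho$-admissible for $[\ell/G,\ L/\sqrt\epsilon]$. Then
$$\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}\le\rho .$$

All proofs follow the references.

## 5. Conclusions

With suitable hyper-parameters, RSG needs no correction of its momentum to accelerate under convex constraints. With exact gradients, projecting the update retains the optimal factor on strongly convex problems, and the optimal bound up to one iteration on convex problems. We do not claim that (C1)–(C2) are necessary, or that the prefactors in (2) are sharp. Theorems 2 and 3 do not cover noise, and non-convex losses are not treated.

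## Supplementary materials

### A. Preliminaries

Call a proper closed convex function $\varphi$ *centered* if $\varphi(0)=\min\varphi=0$. Then $\varphi\ge0$ and $\varphi^*\ge0$.

Let $g^*=\nabla f(x^*)$, so that $-g^*\in\partial\psi(x^*)$. Replace $x_t$ by $x_t-x^*$ and $m_t$ by $m_t-g^*$. Replace $f$ and $\psi$ by
$$f(x^*+x)-f(x^*)-\langle g^*,x\rangle\qquad\text{and}\qquad\psi(x^*+x)-\psi(x^*)+\langle g^*,x\rangle .$$
Algorithm 1 is invariant under this change, because the weights in lines 2 and 3 sum to one. In Sections C and D we may therefore assume that $x^*=0$ and that $f$ and $\psi$ are both centered.

Write $g_t=\nabla f(x_t)$. Line 3 becomes
$$x_{t+1}+\alpha_tn_{t+1}=x_t-\alpha_t\big((1-\mu_t)m_t+\mu_t\hat g_t\big),\qquad n_{t+1}\in\partial\psi(x_{t+1}). \tag{6}$$
The proximal map is nonexpansive and fixes $0$.

The next two lemmas are forms of the multiplier inequalities in [15, 17], and the third is standard. We include the proofs.

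**Lemma 1.** Let $\varphi$ be centered, and let $s_t\in\partial\varphi(u_t)$ for $1\le t\le T$. Let $M$ have nonpositive off-diagonal entries and nonnegative row sums. Then
$$\sum_{t,r}M_{tr}\langle s_t,u_r\rangle\ge\sum_r\Big(\sum_tM_{tr}\Big)\varphi(u_r).$$

*Proof.* We have $\langle s_t,u_r\rangle\le\varphi^*(s_t)+\varphi(u_r)$, with equality for $t=r$. Multiply by $M_{tr}$, sum, and use $\varphi^*\ge0$. ∎

For sequences indexed by $1,\dots,T$, put
$$\langle u,s\rangle_\rho=\sum_{t=1}^T\rho^{-2t}\langle u_t,s_t\rangle .$$
Let $S$ be the delay, with $(Su)_1=0$ and $(Su)_t=u_{t-1}$ for $t\ge2$. Then
$$\|\rho Su\|_\rho^2=\|u\|_\rho^2-\rho^{-2T}\|u_T\|^2. \tag{7}$$

**Lemma 2.** Let $u,s$ be as in Lemma 1. Let $0\le b\le\rho^2<1$, and let $P=1-\sum_{k\ge1}\pi_kS^k$, where
$$\pi_1\ge\pi_2\ge\dots\ge0,\qquad\sum_k\pi_k\rho^{-2k}\le1 .$$
Then $\langle Pu,(1-bS)s\rangle_\rho\ge0$.

*Proof.* Let $P_{tr}$ be the entries of $P$, and set $P_{T+1,r}=0$. The coefficient of $\langle s_t,u_r\rangle$ is
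$$M_{tr}=\rho^{-2t}\big(P_{tr}-b\rho^{-2}P_{t+1,r}\big).$$
It is clearly nonpositive for $r>t$. It is nonpositive for $r<t$ because $\pi_k$ is nonincreasing. The row sums of $P$ are nonnegative and nonincreasing, so the row sums of $M$ are nonnegative.

Put $\iota_1=1$ and $\iota_t=1-b$ for $t\ge2$. The $r$-th column sum of $M$ is
$$\sum_t\rho^{-2t}\iota_tP_{tr}\ge\rho^{-2r}\iota_r\Big(1-\sum_k\pi_k\rho^{-2k}\Big)\ge0.$$
Now apply Lemma 1. ∎

**Lemma 3.** Let $f$ be centered, $\ell$-strongly convex and $L$-smooth, with $0\le\ell<L$. There is a centered $\varphi$ such that, for every $x$, the vectors
$$q=\frac{\nabla f(x)-\ell x}{L-\ell},\qquad p=x-q$$
satisfy $q\in\partial\varphi(p)$. If $\ell=0$ and $L=1$, then $\varphi(p)=f(x)-\frac12\|\nabla f(x)\|^2$.

*Proof.* The function $\tilde f=(f-\frac\ell2\|\cdot\|^2)/(L-\ell)$ is convex and 1-smooth. Hence $\tilde f^*-\frac12\|\cdot\|^2$ is closed and convex. Let $\varphi$ be its conjugate.

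From $x\in\partial\tilde f^*(q)$ we get $p\in\partial\varphi^*(q)$. Therefore $q\in\partial\varphi(p)$ and
$$\varphi(p)=\langle p,q\rangle-\varphi^*(q)=\tilde f(x)-\tfrac12\|q\|^2 .$$
Taking $x=0$ shows that $\varphi$ is centered. ∎

### B. Proof of Proposition 1

**(a)** By (1), $\chi_\lambda(0)=\beta(1-\alpha\mu\lambda)$ and $\chi_\lambda(1)=\alpha(1-\beta)\lambda$. Since $1/\kappa=(1-\rho)^2$, these values give
$$\chi_\ell=(z-\rho)(z-\rho^2),\qquad\chi_L=z(z+\rho).$$
Also $\beta\le\rho^2$ and $L'=L$.

**(b)** Put $\varepsilon=\kappa^{-1/2}$ and $\rho=1-s\varepsilon$. Define $\ell'$ by $\chi_{\ell'}(\rho)=0$. As $\kappa\to\infty$,
$$\frac{\ell'}{\ell}\to\frac{s(c_\beta-s)}{c_\alpha c_\beta},$$
and this limit lies in $(0,1)$ because $0<s<c_Q$. The other root is
$$h=1+\beta-\alpha c\ell'-\rho=1-(c_\beta-s)\varepsilon+O(\varepsilon^2).$$
Since $0<s<c_\beta/3$, it lies in $[\beta,\rho^2]$ for large $\kappa$. Finally,
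$$\chi_L(-\rho)\to4-c_\alpha(c_\beta+2c_\mu)>0,\qquad\chi_{1/(\alpha\mu)}(-\rho)\to2-c_\beta/c_\mu>0.$$

**(c)** Take $\alpha\ell'=\min\{\alpha\ell,\ 2.2\times10^{-4}\}$ and $z_0=1-1/3000$. The polynomial $\chi_{\ell'}$ is positive at $\beta$ and at $1$, while
$$\chi_{\ell'}(z_0)\le-2/3000^2+2.2\times10^{-7}<0.$$
Its roots therefore satisfy $\beta<h<z_0<\rho<1$. Moreover, $\rho h=\chi_{\ell'}(0)\le\beta\le z_0^3\le\rho^3$, which gives (C1). Since $\alpha L'\le19.8$, we have $\chi_{L'}(-\rho)\ge3.99-19.8\times0.2008>0$. ∎

### C. Proof of Theorem 1

**Step 1: enlarging the curvature interval.** Replace $\ell$ by $\ell'$. The value $\chi_\lambda(-\rho)$ is affine and strictly decreasing in $\lambda$. By (C2), we can increase $L$ so that $L\ge1/(\alpha\mu)$ and $\chi_L(-\rho)=0$. These changes preserve the assumptions on $f$ and do not affect (2).

Now $\chi_L(0)\le0$, so
$$\chi_\ell=(z-\rho)(z-h),\qquad\chi_L=(z+\rho)(z-j),\qquad j\ge0.$$
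Let $\delta=\beta\mu/c$. Since $c>\mu$, we have $0<\delta<\beta$ and $\chi_L(\delta)=(1-\delta)(\beta-\delta)>0$. Thus
$$0\le j<\delta<\beta\le h\le\rho^2. \tag{8}$$
Put $B=2\rho+h-j$. Comparing coefficients in $\chi_L-\chi_\ell$ and in $\chi_L$ gives
$$B\delta=\rho(h+j),\qquad\alpha cL=1+\beta+\rho-j\le3,\qquad\alpha\beta\mu L=\beta+\rho j. \tag{9}$$
In particular, $x\mapsto x-\alpha c\nabla f(x)$ is 2-Lipschitz, and $x\mapsto x-\alpha\mu\nabla f(x)$ is nonexpansive.

**Step 2: the recursion.** Let $p_t,q_t$ be given by Lemma 3, so that $x=p+q$ and $g=\ell p+Lq$. On sequences indexed by $1,\dots,T$, define
$$w=(1-hS)p,\qquad v=(1-jS)q,\qquad\nu=\alpha(1-\beta S)n,$$
and put $a=w+v$ and $b=w-v$. The factorizations in Step 1 give
$$e:=a-\rho Sb+\nu=(1-S)(1-\beta S)x+\alpha cS(1-\delta S)g+\nu .$$

Equation (6) can also be written as
$$x_{t+1}+\alpha n_{t+1}=x_t-\alpha c\,\hat g_t-\alpha\beta(1-\mu)m_{t-1}. \tag{10}$$
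For $t\ge1$, eliminate $m_{t-1}$ by using (6) at time $t-1$. This yields
$$e_t=e_t^0-\alpha c(\zeta_{t-1}-\delta\zeta_{t-2}), \tag{11}$$
where $\zeta_{-1}=0$, $e^0_t=0$ for $t\ge3$, and
$$e_1^0=x_0-\alpha cg_0-\alpha\beta(1-\mu)m_{-1},\qquad e_2^0=-\beta(x_0-\alpha\mu g_0).$$
Hence $\|e_1^0\|\le2\Delta$ and $\|e_2^0\|\le\rho^2\Delta$.

Put $\tilde\nu=\nu-e$, so that $\rho Sb=a+\tilde\nu$. By Lemma 2 and (8),
$$\|a\|_\rho^2-\|b\|_\rho^2=4\langle w,v\rangle_\rho\ge0.$$
Together with (7), this gives
$$\rho^{-2T}\|b_T\|^2+2\langle a,\tilde\nu\rangle_\rho+\|\tilde\nu\|_\rho^2\le0. \tag{12}$$

**Step 3: the projection term.** From $x=p+q$, $\rho Sb=a+\tilde\nu$ and (9),
$$\begin{aligned}2\rho(1-hS)(1-jS)x&=2\rho a-\rho(h+j)Sa+(h-j)\rho Sb\\&=B(1-\delta S)a+(h-j)\tilde\nu .\end{aligned}$$
Therefore $a=(2\rho/B)Px-R\tilde\nu$, where
$$P=\frac{(1-hS)(1-jS)}{1-\delta S},\qquad R=\frac{h-j}{B(1-\delta S)} .$$

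We have $P=1-\sum_k\pi_kS^k$, with
$$\pi_1=h+j-\delta,\qquad\pi_k=(h-\delta)(\delta-j)\delta^{k-2}\quad(k\ge2).$$
By (8), $1\ge\pi_1\ge\pi_2\ge\dots\ge0$, and
$$1-\sum_k\pi_k\rho^{-2k}=\frac{(1-h/\rho^2)(1-j/\rho^2)}{1-\delta/\rho^2}\ge0.$$
Lemma 2, applied to $\psi$, gives $\langle Px,\nu\rangle_\rho\ge0$.

By (7), $\|S\|_\rho\le1/\rho$. With (9), it follows that
$$1-2\|R\|_\rho\ge1-\frac{2(h-j)}{B-B\delta/\rho}=\frac{\rho-h}{\rho-j}\ge1-\rho .$$
Substituting both estimates in (12), we obtain, for every realization of the noise,
$$\rho^{-2T}\|b_T\|^2+(1-\rho)\|\tilde\nu\|_\rho^2\le\frac{4\rho}{B}\langle Px,e\rangle_\rho. \tag{13}$$
Note that $0<4\rho/B\le2$.

**Step 4: initial values and noise.** Write $\bar\sigma=\alpha c\sigma$ and $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$. From (9), (10) and $1-\beta\le c$,
$$|x_1|_2\le2\Delta+\bar\sigma,\qquad\alpha|m_0|_2\le3\Delta+\bar\sigma,\qquad|x_2|_2\le7\Delta+4\bar\sigma .$$
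Since $(Px)_1=x_1$ and $(Px)_2=x_2-\pi_1x_1$,
$$\mathbb E\langle Px,e^0\rangle_\rho\le\rho^{-2}(13\Delta^2+7\Delta\bar\sigma)\le\rho^{-2}(18\Delta^2+3\bar\sigma^2).$$

Fix $r\ge0$, and let $x'$ be the run in which $\zeta_r$ is replaced by $0$. This run is independent of $\zeta_r$ and agrees with $x$ up to time $r$. By (10),
$$\|x_{r+1}-x'_{r+1}\|\le\alpha c\|\zeta_r\|,\qquad\|x_{r+2}-x'_{r+2}\|\le3\alpha c\|\zeta_r\|.$$
Consequently,
$$|\mathbb E\langle(Px)_{r+1},\zeta_r\rangle|\le\alpha c\sigma^2,\qquad|\mathbb E\langle(Px)_{r+2},\zeta_r\rangle|\le4\alpha c\sigma^2 .$$
By (11), $\mathbb E\langle Px,e-e^0\rangle_\rho\le5\bar\sigma^2\rho^{-2T}/(1-\rho)$. Thus (13) implies, for every $T\ge1$,
$$|b_T|_2^2+(1-\rho)\sum_{k=0}^{T-1}\rho^{2k}|\tilde\nu_{T-k}|_2^2\le\Gamma_T^2,\qquad\Gamma_T=6\rho^{T-1}\Delta+\frac{4\bar\sigma}{\sqrt{1-\rho}}. \tag{14}$$

**Step 5: returning to the iterates.** We have $a_t=\rho b_{t-1}-\tilde\nu_t$, with $b_0=0$, and $\rho\Gamma_{t-1}\le\Gamma_t$. Hence
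$$|w_t|_2+|v_t|_2\le|a_t|_2+|b_t|_2\le2\Gamma_t+|\tilde\nu_t|_2 .$$
Also $x_T=\sum_{k=0}^{T-1}(h^kw_{T-k}+j^kv_{T-k})$, with $h,j\le\rho^2$. By (14) and the Cauchy–Schwarz inequality,
$$|x_T|_2\le2\Gamma_T\sum_{k\ge0}\rho^k+\sum_{k=0}^{T-1}\rho^{2k}|\tilde\nu_{T-k}|_2\le\frac{3\Gamma_T}{1-\rho}.$$
This is (2).

For a tight tuning and the stated quadratic, the iterates satisfy the recurrence with characteristic polynomial $\chi_\ell$, and $x_1=(\rho+h-\beta)x_0$. Therefore
$$x_t=\frac{(\rho-\beta)\rho^t-(h-\beta)h^t}{\rho-h}\,x_0,$$
and $\|x_t\|\ge\rho^t\|x_0\|$. ∎

### D. Proof of Theorem 2

Rescale so that $L=1$. Put $\tau_t=2\theta_t$ for $t<T$, $\tau_T=\theta_T$, and $A_t=\tau_t\theta_t$. By (3)–(4),
$$\theta_1=1,\qquad\tau_t(\theta_t-1)=2\theta_{t-1}^2=A_{t-1}\qquad(1\le t\le T). \tag{15}$$

**Step 1: the recursion.** Let $p_t=x_t-g_t$ and $k_t=K_tm_t$. For $t\ge1$, let
$$\gamma_t=\theta_t+K_{t-1},\qquad h_t=1-1/\theta_t,\qquad z_t=\theta_tx_t-(\theta_t-1)p_{t-1}.$$
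Algorithm 1 reads
$$k_t=h_tk_{t-1}+(2\theta_t-1)g_t,\qquad x_t=p_{t-1}-(k_{t-1}+\gamma_tn_t)/\theta_t.$$
It follows that $z_t=p_{t-1}-k_{t-1}-\gamma_tn_t$ and $x_t-z_t=h_t(k_{t-1}+\gamma_tn_t)$. Hence $z_1=x_1$ and, for $1\le t<T$,
$$z_{t+1}+\nu_{t+1}=z_t-2\theta_tg_t,\qquad\nu_{t+1}:=\gamma_{t+1}n_{t+1}-h_t\gamma_tn_t. \tag{16}$$
By (3), the two coefficients of $\nu_{t+1}$ sum to
$$\gamma_{t+1}-h_t\gamma_t=\theta_t+\theta_{t+1}. \tag{17}$$

**Step 2: the smooth term.** This step follows the potential argument for OGM [19]. Take $\varphi$ from Lemma 3, and write $\varphi_t=\varphi(p_t)=f(x_t)-\frac12\|g_t\|^2$. Since $g_t\in\partial\varphi(p_t)$ and $\varphi^*\ge0$,
$$\langle g_t,z_t-\theta_tg_t\rangle=\langle g_t,\theta_tp_t-(\theta_t-1)p_{t-1}\rangle\ge\theta_t\varphi_t-(\theta_t-1)\varphi_{t-1}.$$
With (15) and (16), this gives
$$\|z_{t+1}+\nu_{t+1}\|^2\le\|z_t\|^2-2A_t\varphi_t+2A_{t-1}\varphi_{t-1}\qquad(1\le t<T).$$
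At $t=T$ it gives
$$0\le\|z_T-\theta_Tg_T\|^2\le\|z_T\|^2-2\theta_T^2f(x_T)+2A_{T-1}\varphi_{T-1}.$$
Summing these inequalities, we obtain
$$2\theta_T^2f(x_T)+\sum_{t=2}^T\big(2\langle z_t,\nu_t\rangle+\|\nu_t\|^2\big)\le\|x_1\|^2. \tag{18}$$

**Step 3: splitting the projection term.** Multiply the definition of $z_t$ by $\tau_t$, and eliminate $g_{t-1}$ by (16). For $2\le t\le T$,
$$(\theta_{t-1}+\tau_t)z_t=\theta_{t-1}(z_{t-1}-\nu_t)+A_tx_t-A_{t-1}x_{t-1}.$$
Thus $z_t=u_t-y_t$, where $u_1=x_1$, $y_1=0$ and
$$(\theta_{t-1}+\tau_t)u_t=\theta_{t-1}u_{t-1}+A_tx_t-A_{t-1}x_{t-1}, \tag{19}$$
$$(\theta_{t-1}+\tau_t)y_t=\theta_{t-1}(y_{t-1}+\nu_t).$$

Put $r_t=\tau_t/\theta_{t-1}$. Then $\nu_t-y_t=r_ty_t-y_{t-1}$, so
$$\|\nu_t\|^2-2\langle y_t,\nu_t\rangle=\|r_ty_t-y_{t-1}\|^2-\|y_t\|^2\ge\Big(\frac{r_t^2}2-1\Big)\|y_t\|^2-\|y_{t-1}\|^2 .$$
We have $r_t\ge2$ for $t<T$ and $r_T\ge\sqrt2$. The sum over $t=2,\dots,T$ is therefore nonnegative, and (18) gives
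$$2\theta_T^2f(x_T)+2\sum_{t=2}^T\langle u_t,\nu_t\rangle\le\|x_1\|^2. \tag{20}$$

**Step 4: the sign conditions.** Regard (19) as defining coefficients in $u_t=\sum_{s\le t}U_{ts}x_s$. They have the following properties.

- Each row of $U$ sums to one, since $A_t-A_{t-1}=\tau_t$.
- The diagonal satisfies $0<U_{tt}\le\theta_t$.
- The entry $U_{t+1,t}$ is a positive multiple of $\theta_tU_{tt}-2\theta_t^2$, and so is negative.
- For $s<t$, we have $U_{t+1,s}=\frac{\theta_t}{\theta_t+\tau_{t+1}}U_{ts}$. Hence $U_{ts}\le U_{t+1,s}\le0$.

Write
$$\sum_{t=2}^T\langle u_t,\nu_t\rangle=\sum_{t,s}M_{ts}\langle n_t,x_s\rangle .$$
The first row of $M$ vanishes because $h_1=0$. For $t\ge2$, with $U_{T+1,s}=0$,
$$M_{ts}=\gamma_t(U_{ts}-h_tU_{t+1,s}).$$
Since $0\le h_t<1$, the off-diagonal entries of $M$ are nonpositive and its row sums are nonnegative.

By (17), the column sums of $M$ are the coefficients of $\sum_{t=2}^T(\theta_{t-1}+\theta_t)u_t$. Summing (19) gives the formal identity
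$$\sum_{t=2}^T(\theta_{t-1}+\theta_t)u_t=\theta_T^2x_T-x_1 .$$
Lemma 1 therefore yields
$$\sum_{t=2}^T\langle u_t,\nu_t\rangle\ge\theta_T^2\psi(x_T)-\psi(x_1).$$

**Step 5: the first iteration.** We have $x_1+n_1=x_0-g_0$ and $\psi(x_1)\le\langle n_1,x_1\rangle$. By (20) and Step 4,
$$2\theta_T^2\Phi(x_T)\le\|x_1\|^2+2\psi(x_1)\le\|x_1+n_1\|^2=\|x_0-g_0\|^2\le\|x_0\|^2 .$$
Finally, $\theta_1=1$ and $\theta_t\ge\theta_{t-1}+\frac12$, so $\theta_{T-1}\ge T/2$. Hence $2\theta_T^2\ge4\theta_{T-1}^2\ge T^2$. ∎

### E. Proof of Theorem 3

The iterates stay in $\mathcal F$. The diagonal matrices $D_t$ are nondecreasing and lie between $\sqrt\epsilon I$ and $GI$, so they converge to some $D$.

Let $\xi_t=(x_t-x^*,\ m_{t-1}-\nabla f(x^*))$. Let $W_{D'}$ denote one update of this state with preconditioner $D'$, so that $\xi_{t+1}=W_{D_t}(\xi_t)$. The map $W_D$ is Lipschitz and fixes $0$.

In the coordinates $D^{1/2}x$, the map $W_D$ is a step of Algorithm 1 for a loss with curvatures in $[\ell/G,L/\sqrt\epsilon]$. Theorem 1 bounds its iterates. The momentum error decays at the same rate, since $\beta<\rho$. Hence there is a constant $C$ with
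$$\|W_D^k(\xi)\|\le C\rho^k\|\xi\|\qquad\text{for all }\xi\text{ and }k.$$

Let $x^+$ and $\tilde x$ be the updates of the same state $\xi$, with current point $x$, under $D$ and $D_t$. Let $n^+$ and $\tilde n$ be the corresponding normal vectors. Subtracting the two optimality conditions gives
$$D_t(\tilde x-x^+)+\alpha(\tilde n-n^+)=(D-D_t)(x^+-x).$$
By monotonicity of the normal cone,
$$\sqrt\epsilon\,\|\tilde x-x^+\|\le\|D-D_t\|\,\|x^+-x\|.$$
The two momentum updates coincide. Thus $\|W_{D_t}(\xi)-W_D(\xi)\|\le C'\|D-D_t\|\,\|\xi\|$ for a constant $C'$.

For each fixed $k$, induction over $k$ steps now gives
$$\|\xi_{t+k}\|\le\big(C\rho^k+o(1)\big)\|\xi_t\|\qquad(t\to\infty).$$
Therefore $\limsup_t\|\xi_t\|^{1/t}\le C^{1/k}\rho$. Letting $k\to\infty$ completes the proof. ∎
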